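# Agent-Dependent Random Step Sizes Reveal a Quadratic Utility Function Through a Single Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents maximizes a quadratic utility function by a gradient method, and an eavesdropper reads the messages of only one agent. If the agents share a step size, these messages are consistent with almost every Hessian that has the correct eigenvalues. Now let each agent draw its own secret step sizes from a finite set, a rule that has been recommended for confidentiality. We show that the same link then almost surely reveals the entire Hessian and the secret step sizes, up to the names and signs of the unobserved variables. On every connected network, the sparsest Hessian consistent with polynomially many messages is the true one. For a dense Hessian and a fixed set of step sizes, $O(n^2\log n)$ measurements suffice and $n(n+3)/2$ are necessary.

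## 1. Introduction

Large optimization problems are often solved by a network of agents, each of which updates one decision variable and sends it to its neighbours. The final decision may be public while the utility function behind it is meant to stay private. Randomizing the step sizes is an attractive protection, because it needs no encryption and does not move the optimum. Farokhi, Shames, Rabbat and Johansson [1] studied this idea for quadratic utility functions and an eavesdropper who reads every message. They found that a step size shared by all agents does not prevent reconstruction, and they recommended that each agent draw its own step size from a finite set in every iteration. They left open the case in which only some messages are read [1, Remark 4].

We compare the two rules against an eavesdropper who taps a single link and sees one number per iteration. The question is the following: *can the randomness that is meant to hide the utility function be what exposes it?* We show that it can. With a shared step size, the couplings between the agents are never determined. With independent step sizes, all of them are determined after polynomially many iterations, including the couplings between agents far from the tapped link. The reason is that a shared step size commutes with every change of coordinates, whereas independent step sizes single out the coordinate axes. A similar loss of symmetry underlies independent component analysis [2].

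Heterogeneous step sizes have also been proposed as a privacy mechanism in [3, 4]. Reconstruction attacks on distributed optimization are known when the adversary observes the states of the agents [5], or observes some of them and knows the mixing weights [6]. Network reconstruction with hidden nodes is studied for time-invariant dynamics in [7, 8]. Our iteration is a switched linear system with a hidden state, a hidden switching sequence, no input, and $s^n$ modes, where $s$ is the number of step sizes. Identification results for hidden switching such as [9, 10] need samples from every mode, and the finite-sample bounds in [11, 12] assume that the switching is observed. For large $n$, our eavesdropper succeeds when only an exponentially small fraction of the modes has occurred. The proofs borrow the use of algebraic independence from unlabelled rigidity theory [13] and a counting argument from [14].

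Section 2 formulates the problem. Section 3 treats a common step size, Section 4 treats agent-dependent step sizes, and Section 5 concludes. One algebraic lemma is proved in the appendix.

### 1.1. Notation

The vectors $e_1,\dots,e_n$ are the standard basis of $\mathbb R^n$. The *graph* of a symmetric matrix $Q=(q_{ij})$ has an edge $\{i,j\}$ whenever $i\ne j$ and $q_{ij}\neq0$. The *free entries* of $Q$ are its diagonal entries and one entry for each edge. In a connected graph, $d_i$ is the distance from vertex $i$ to vertex 1, and $D=\max_i d_i$. Primed symbols refer to a second matrix $Q'$. Constants in $O(\cdot)$ are absolute from here on.

## 2. Problem Formulation

There are $n\ge2$ agents, who maximize $-\frac12x^\top Qx-q^\top x$. The matrix $Q$ is positive definite, and its graph $\mathcal G$ is connected and has $m$ edges. The agents run

$$x[k+1]=x[k]-A[k](Qx[k]+q),\qquad A[k]=\operatorname{diag}(\alpha_1[k],\dots,\alpha_n[k]).$$

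The step sizes belong to a set $\mathcal A$ of $s\geq2$ positive numbers. A diagonal matrix with diagonal entries in $\mathcal A$ is called a *letter*, and a finite sequence of letters is called a *word*.

**Assumption 1.** The free entries of $Q$ and the entries of $q$, which are $p=2n+m$ numbers, have a joint density and are independent of $x[0]$. The eavesdropper knows $n$ and $\mathcal A$.

When $\mathcal G$ is complete, this includes the prior used in [1].

The eavesdropper reads the messages $x_1[k]$ of agent 1 and forms $y[k]=x_1[k]-x_1[k+1]$. Put $g[k]=Qx[k]+q$, $g=g[0]$ and $N_A=I-QA$. Then $g[k+1]=N_{A[k]}g[k]$ and $y[k]=\alpha_1[k]g_1[k]$. For a word $w=(A[0],\dots,A[K-1])$, let $O_w(Q)$ be the $K\times n$ matrix with rows

$$\alpha_1[k]\,e_1^\top N_{A[k-1]}\cdots N_{A[0]},\qquad k=0,\dots,K-1.$$

The vector of the first $K$ measurements is $y=O_w(Q)g$.

An *explanation* of these measurements is a triple $(Q',g',w')$ with $O_{w'}(Q')g'=y$, where $Q'$ is a real symmetric matrix with at most $m$ edges, $g'\in\mathbb R^n$, and $w'$ is a word. Let $\mathcal M[K]$ be the set of pairs $(Q',g')$ that occur in explanations. The bound on the number of edges is vacuous when $\mathcal G$ is complete.

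Renaming the unobserved agents or changing the signs of their variables cannot be detected. We therefore call $(\Pi Q\Pi^\top,\Pi g)$ *equivalent* to $(Q,g)$ when $\Pi$ is a signed permutation matrix with $\Pi e_1=e_1$. We use the same term for the matrices alone.

**Problem 1 (Reconstruction from One Link).** For which step-size rules, and after how many measurements, does $\mathcal M[K]$ contain only pairs equivalent to $(Q,g)$?

**Remark 1.** When this happens, the eavesdropper finds the equivalence class by choosing a consistent matrix with the fewest edges, so neither $\mathcal G$ nor $m$ has to be known. The pair $(Q,g)$ gives the utility as a function of $x-x[0]$, up to an additive constant. If $x[0]=0$, then $g=q$.

Let $\mathbb F=\mathbb Q(\mathcal A)$, which is a countable field. A real symmetric matrix is *generic* if its graph is connected and its free entries are algebraically independent over $\mathbb F$. A pair $(Q,g)$ is generic if this remains true when the entries of $g$ are included. By Assumption 1, $(Q,g)$ is almost surely generic, and we fix such a pair from now on. A polynomial over $\mathbb F$ in the free entries of a generic matrix is determined by its value, so we identify the two.

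**Lemma 1.** *The following hold for every generic matrix $Q$.*

*(a) The polynomials $P_A(Q)=\det N_A$ are irreducible over $\mathbb F$, have constant term 1, involve $q_{11}$, and are distinct for distinct letters.*

*(b) If $w$ has length $n$, then $\det O_w(Q)$ is nonzero and does not involve $q_{11}$.*

*(c) Rows $0,\dots,k$ of $O_w(Q)$ depend only on the step sizes $\alpha_j[\tau]$ with $\tau+d_j\le k$, and they determine these step sizes.*

*(d) If $w$ and $\tilde w$ have the same length, at least $2n$, and $O_w(Q)$ and $O_{\tilde w}(Q)$ have the same column space, then $O_w(Q)=O_{\tilde w}(Q)$.*

*(e) For every letter $A$, the vector $(A^{-1}-Q)^{-1}e_1$ has no zero entry.*

The proof is in Appendix A. By (a), every $N_A$ is invertible. Hence $\mathbb F(Q,g[k])=\mathbb F(Q,g)$, and $(Q,g[k])$ is generic for all $k$.

## 3. Common Step Size

A step size shared by all agents protects the couplings forever, even if it is public.

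**Theorem 1.** *Suppose that $A[k]=\alpha[k]I$ for all $k$. Let $Q'$ be any symmetric matrix with the same eigenvalues as $Q$ such that $(Q',e_1^\top)$ is observable. Then there is a $g'$ for which $(Q',g')$ produces the same measurements as $(Q,g)$ with the same step sizes. These matrices include a manifold, of dimension at least $m$, of positive definite matrices with graph $\mathcal G$. In particular, $\mathcal M[K]$ is uncountable for every $K$.*

*Proof.* Lemma 1(b), applied to a constant word of scalar letters, shows that $(Q,e_1^\top)$ is observable. Two observable single-output pairs with the same characteristic polynomial are similar. So there is an invertible $T$ with $TQ'=QT$ and $e_1^\top T=e_1^\top$. With $g'=T^{-1}g$, we have $e_1^\top f(Q')g'=e_1^\top f(Q)g$ for every polynomial $f$, and every measurement has this form.

Consider the map from the $n+m$ free entries to the $n$ nonleading coefficients of the characteristic polynomial. Its rank is maximal at the generic point $Q$, and hence constant nearby. Its level set near $Q$ is therefore a manifold of dimension at least $m$. Positive definiteness, observability and the graph are preserved near $Q$. ∎

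## 4. Agent-Dependent Step Sizes

We now take the rule recommended in [1]. The step sizes $\alpha_i[k]$ are independent, uniform on $\mathcal A$, and independent of $(Q,g)$. We first reduce the possible Hessians to a finite list, and then show that new measurements remove its wrong members.

Fix $\delta\in(0,1)$ and put

$$\Lambda=n^2\log(ns)+\log(1/\delta),\qquad b=\lceil 64(3p+\log(2/\delta))\rceil,\qquad K_0=(D+5)b.$$

We use two forms of the Bézout inequality [15]. First, if a polynomial $\phi$ does not vanish identically on an irreducible complex variety $Z$, the components of $Z\cap\{\phi=0\}$ have dimension $\dim Z-1$ and total degree at most $\deg\phi\cdot\deg Z$. Second, if equations of degree at most $K$ in $p$ variables have finitely many complex solutions, they have at most $K^p$.

We also use two facts about fields of characteristic zero [16, Ch. VIII]. The transcendence degree of a family of polynomials equals the rank of its Jacobian, and derivations extend to algebraic extensions.

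### 4.1. A Finite List of Candidates

The measurements are linear in $g$. The first lemma says that no other direction in parameter space has this property, even to second order.

A *perturbation* is a pair

$$\mathbf Q=Q+zQ^{(1)}+z^2Q^{(2)},\qquad \mathbf g=g+zg^{(1)}+z^2g^{(2)}$$

over the ring $\mathbb C[z]/(z^3)$, where $Q^{(1)},Q^{(2)}$ are symmetric and vanish wherever $Q$ does. Perturbations form the space $\mathbb C^{2p}$. An element of the ring is *straight* if its coefficient of $z^2$ is zero. A perturbation is *trivial* if $\mathbf Q=Q$ and $g^{(2)}=0$.

**Lemma 2.** *Let $w$ consist of the first $K_0$ letters. With probability at least $1-\delta/2$, every perturbation for which all entries of $O_w(\mathbf Q)\mathbf g$ are straight is trivial.*

*Proof.* Split $w$ into $b$ blocks of length $D+5$. We claim that, for a fixed nontrivial perturbation and any choice of the earlier blocks, the last perturbed measurement of a block is not straight with probability at least $1/32$.

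The iteration preserves genericity and nontriviality, so we may assume that the block starts at time 0. Condition on the letters at times $5,\dots,D+4$. The last measurement is

$$\mathbf c^\top(I-\mathbf QA[4])\cdots(I-\mathbf QA[0])\,\mathbf g,$$

where $\mathbf c^\top$ is $\alpha_1[D+4]e_1^\top$ times a product of $D-1$ matrices $I-\mathbf QA[k]$. This is a multi-affine polynomial of degree at most 5 in the step sizes at times $0,\dots,4$.

Fix a free entry $q_{ij}$, allowing $i=j$, and put

$$f=(\mathbf c^\top\mathbf Qe_i)\,\mathbf g_i,\qquad h=\mathbf q_{ij}^2=h_0+h_1z+h_2z^2.$$

The constant term $f_0$ of $f$ is nonzero. Indeed, $g_i\neq0$, and the constant term of $\mathbf c^\top\mathbf Qe_i$ is a polynomial in $Q$ whose terms of equal degree have equal sign. It contains the monomial of a shortest path from $i$ to 1, or $q_{11}$ if $i=1$.

The monomials

$$\alpha_i[4],\qquad \alpha_i[4]\alpha_j[3]\alpha_i[2],\qquad \alpha_i[4]\alpha_j[3]\alpha_i[2]\alpha_j[1]\alpha_i[0]$$

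have coefficients $-f$, $-fh$ and $-fh^2$. Suppose that these are straight for every free entry. Then $f(h-h_0)^2=f_0h_1^2z^2$ is straight, so $h_1=0$. Next, $f(h-h_0)=f_0h_2z^2$ is straight, so $h_2=0$. Since $q_{ij}\ne0$, it follows that $\mathbf Q=Q$. Straightness of $f$ now gives $g^{(2)}_i=0$ for every $i$, so the perturbation is trivial, a contradiction.

The coefficient of $z^2$ is therefore a nonzero multi-affine polynomial of degree at most 5 in the step sizes. Choose a monomial of maximal degree and fix all variables outside it. Induction on the remaining variables shows that the polynomial is nonzero with probability at least $(1-1/s)^5\geq1/32$. This proves the claim.

To treat all perturbations at once, we keep a family of irreducible varieties, starting from $\{\mathbb C^{2p}\}$. After each block, let $\phi$ be the coefficient of $z^2$ in its last measurement. This is a polynomial of degree at most 2 on $\mathbb C^{2p}$. Replace each member $Z$ by the components of $Z\cap\{\phi=0\}$, and discard those that contain only trivial perturbations. The family always covers the nontrivial perturbations whose measurements so far are straight.

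Give $Z$ the weight $4^{\dim Z}\deg Z$. A replacement never increases the weight. By the claim and the Bézout inequality, it at least halves the weight with conditional probability at least $1/32$. The expected total weight after $b$ blocks is thus at most $16^p(63/64)^b\le\delta/2$. A nonempty family has weight at least 1, so Markov's inequality completes the proof. ∎

Let $\mathcal E$ denote the event in Lemma 2. We say that a generic matrix $Q'$ *tracks* $w$ *through* $w'$ if

$$O_{w'}(Q')=O_w(Q)T_0 \tag{1}$$

for some invertible real matrix $T_0$. In other words, $Q'$ imitates $Q$ along $w$ for every initial condition. Equivalently, there are invertible matrices $T_0,\dots,T_K$ such that, for $0\le k<K$,

$$T_{k+1}(I-Q'A'[k])=(I-QA[k])T_k,\qquad \alpha_1[k]\,e_1^\top T_k=\alpha_1'[k]\,e_1^\top. \tag{2}$$

Hence tracking passes to blocks of consecutive letters. If $K\geq n$, Lemma 1(b) shows that $Q'$ and $w'$ determine all the $T_k$.

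**Lemma 3.** *Suppose that $\mathcal E$ holds and $K\geq K_0$. In every explanation $(Q',g',w')$ of the first $K$ measurements, $Q'$ is generic, has exactly $m$ edges, and tracks $w$ through $w'$.*

*Proof.* Apply Lemma 2 to the perturbations with $Q^{(1)}=0$ and $g^{(1)}=0$. It shows that the Jacobian of the measurements with respect to $(Q,g)$ has rank $p$. Thus $\mathbb F(y)$ has transcendence degree $p$ over $\mathbb F$.

The field $\mathbb F(Q',g')$ contains $\mathbb F(y)$ and has at most $p$ generators. So there are exactly $p$ generators, and they are algebraically independent. The graph of $Q'$ is connected, since the measurements involve only the component of vertex 1. Also, $(Q,g)$ is algebraic over $\mathbb F(y)$, so $\mathbb L=\mathbb F(Q,g,Q',g')$ is algebraic over $\mathbb F(Q',g')$.

Extend $\partial=\partial/\partial g'_j$ to $\mathbb L$. The map

$$a\mapsto a+z\,\partial a+\tfrac12z^2\partial^2a$$

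is a ring homomorphism from $\mathbb L$ to $\mathbb C[z]/(z^3)$ that fixes $\mathbb F$. It sends $(Q,g)$ to a perturbation. The measurements of this perturbation are straight, because $y$ is linear in $g'$. Lemma 2 gives $\partial Q=0$, and therefore

$$O_{w'}(Q')e_j=\partial y=O_w(Q)\,\partial g.$$

Taking $j=1,\dots,n$ gives (1). The matrix $T_0$ is invertible because $O_{w'}(Q')$ has rank $n$. ∎

Let $\mathcal C$ be the set of pairs $(Q',w')$ that occur in explanations of the first $K_0$ measurements. There are $s^{nK_0}$ words of this length, but few of them occur.

**Lemma 4.** *On $\mathcal E$, the set $\mathcal C$ is finite and $\log|\mathcal C|=O(\Lambda)$.*

*Proof.* Write $K=K_0$. We count the words by adapting the linear independence argument of [14].

Regard $\xi=(Q',T_K)$ as a list of at most $2n^2$ variables. For a given $w'$, solve the first equation of (2) backwards in time and put

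$$r[k]^\top=\alpha_1[k]\,e_1^\top N_{A[k]}^{-1}T_{k+1},\qquad \phi_{k,j,\alpha}(\xi)=r_j[k]-\alpha\,(Q'r[k]+e_1)_j .$$

The polynomial $\phi_{k,j,\alpha}$ has degree at most $K+1$, and it depends on $w'$ only through the letters after time $k$.

For each word $w'$ occurring in $\mathcal C$, choose a corresponding point $\xi_{w'}$ by Lemma 3. At this point, the second equation of (2) reads $r[k]=A'[k](Q'r[k]+e_1)$. By Lemma 1(e), $r[k]$ has no zero entry. Hence $\phi_{k,j,\alpha}(\xi_{w'})=0$ exactly when $\alpha=\alpha'_j[k]$.

Let $f_{w'}$ be the product of the $\phi_{k,j,\alpha}$ over all $k$, $j$ and $\alpha\in\mathcal A\setminus\{\alpha_j'[k]\}$. Then $f_{w'}(\xi_{w'})\neq0$. If $w''\neq w'$, take the last time $k$ at which the two words differ and an agent $j$ at which they differ then. The factor with $\alpha=\alpha''_j[k]$ vanishes at $\xi_{w''}$. The polynomials $f_{w'}$ are therefore linearly independent. Their degrees are at most $snK(K+1)$, so at most $(snK(K+1)+1)^{2n^2}$ words occur.

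Now fix $w'$ and one of the at most $2^{n^2}$ graphs with $m$ edges. The field $\mathbb F(y)$ has transcendence degree $p$, so every complex solution $(Q',g')$ of $O_{w'}(Q')g'=y$ on this graph is algebraic over $\mathbb F(y)$. The solution set is thus a countable complex variety, and hence finite. It has at most $K^p$ points.

Altogether, $\log|\mathcal C|=O(n^2\log(snK_0))$. This is $O(\Lambda)$, because $n^2\log(1+a/n^2)\le a$ for $a=\log(1/\delta)$. ∎

### 4.2. General Graphs

A wrong matrix may imitate the true one with step sizes that depend on the true step sizes in a complicated way. The next lemma shows that the imitation must fail on a noticeable fraction of short words.

**Lemma 5.** *If $Q'$ is generic and not equivalent to $Q$, then it tracks at most a fraction $1-1/(sn^2)$ of the words of length $5n$.*

*Proof.* Put $\varepsilon=1/(sn^2)$, and suppose that more than a fraction $1-\varepsilon$ is tracked.

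*Step 1: a matching between words.* Write each word as $vu$, where $v$ has length $3n$ and $u$ has length $2n$. Fix $u$ such that $vu$ is tracked for more than a fraction $1-\varepsilon$ of the words $v$. Fix $u'$ and $W$ with $O_{u'}(Q')=O_u(Q)W$. If $vu$ is tracked through $v'u''$, then Lemma 1(d) gives $O_{u''}(Q')=O_{u'}(Q')$. So $vu$ is also tracked through $v'u'$, and $T_{3n}=W$.

Call $v$ and $v'$ *partners* if $O_{vu}(Q)$ and $O_{v'u'}(Q')$ have the same column space. By Lemma 1(c) and (d), each word on either side has at most one partner. Thus more than a fraction $1-\varepsilon$ of the words on each side have partners. The situation is now symmetric in $Q$ and $Q'$, so we may assume that $D\geq D'$.

*Step 2: changes are local.* Suppose that $v$ and $\tilde v$ have partners and differ only in $\alpha_i[\tau]$, where $\tau\geq2n$. Lemma 1(d), applied to the first $2n$ letters of the partners, shows that $T_0$ is the same for both.

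By Lemma 1(c), the rows of $O_{vu}(Q)$ and $O_{\tilde vu}(Q)$ with index below $\tau+d_i$ agree. By (1), the corresponding rows for the partners agree. Hence the partners have the same letters before time $\tau+d_i-D$. They also have the same letters after time $\tau$, by Lemma 1(d) and (c) applied to the words that start at time $\tau+1$. So the partners can differ only at times $k$ with

$$\tau+d_i-D\le k\le\tau. \tag{3}$$

*Step 3: a farthest agent identifies the partner's letters.* Fix a cyclic order on $\mathcal A$ and an agent $i_0$ with $d_{i_0}=D$. Let $A^+$ be the letter obtained from $A$ by advancing the entry of agent $i_0$ by one place.

Suppose that $\tilde v$ is obtained from $v$ by replacing $A=A[\tau]$ with $A^+$, where $\tau\geq2n$, and that both words have partners. By (3), the partners differ only at time $\tau$, where they have letters $A'\neq\tilde A'$. The matrices $T_\tau$ and $T_{\tau+1}$ are the same for both words. Taking determinants in (2) gives

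$$\frac{P_{A^+}(Q)}{P_A(Q)}=\frac{P_{\tilde A'}(Q')}{P_{A'}(Q')}.$$

By Lemma 1(a) and unique factorization, the right-hand side determines $A'$. In this situation, the partner's letter at time $\tau$ is therefore a function of $A[\tau]$ alone.

*Step 4: varying one letter.* Let $t=3n-1$. Consider the operations that shift at most one step size at time $t$ by some number of places, and replace $A[\tau]$ with $A[\tau]^+$ for at most one $\tau$ with $2n\le\tau<t$. There are $(1+n(s-1))n\le sn^2$ such operations, and each is a bijection on words. By the union bound, there is a word $v$ all of whose images have partners.

Change one step size of this $v$ at time $t$. By (3), the partner's letters before time $2n$ do not change. By Step 3, neither do its letters at times $2n,\dots,t-1$. Since $T_0$ is unchanged, so is $U=T_t$. Consequently,

$$W(I-Q'A')=(I-QA)U \tag{4}$$

holds for the letters $A,A'$ of $v$ and its partner at time $t$. It also holds, with the same $U$ and $W$, for every letter $\tilde A$ that differs from $A$ in one entry and a corresponding letter $\tilde A'$. By (2), the first rows of $U$ and $W$ are multiples of $e_1^\top$.

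*Step 5: equivalence.* Let $\tilde A$ differ from $A$ in entry $i$. Subtracting the two instances of (4) gives

$$WQ'(\tilde A'-A')=(\tilde\alpha_i-\alpha_i)\,Qe_ie_i^\top U. \tag{5}$$

Hence the diagonal matrix $\tilde A'-A'$ has rank one, and row $i$ of $U$ has a single nonzero entry. After renaming agents $2,\dots,n$ of $Q'$, we may assume that $U$ is diagonal.

Equation (5) then gives $WQ'=QE$ for an invertible diagonal matrix $E$, and

$$\tilde\alpha_i'-\alpha_i'=(U_{ii}/E_{ii})(\tilde\alpha_i-\alpha_i).$$

This is an affine bijection of the finite set $\mathcal A$, so its slope is $\pm1$. If the slope is $+1$, the bijection is the identity.

Put $F=EA'-AU$. Then $F_{ii}=0$ when the slope at $i$ is $+1$, and $F_{ii}=-U_{ii}(\alpha_i+\alpha_i')\ne0$ when it is $-1$. From (4) and $WQ'=QE$, we obtain

$$W=U+QF,\qquad EQ'^{-1}=Q^{-1}U+F. \tag{6}$$

The first row of the first equation gives $q_{1j}F_{jj}=0$ for $j\neq1$. So the slope is $+1$ at every neighbour of agent 1.

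In the second equation, symmetry of $Q'^{-1}$ gives $E_{ii}U_{ii}=E_{jj}U_{jj}$ whenever $(Q^{-1})_{ij}\neq0$. The graph of $Q^{-1}$ is connected, since otherwise $Q$ would be block diagonal after a permutation. Thus $E_{ii}U_{ii}=\pm U_{ii}^2$ does not depend on $i$.

It follows that all slopes are $+1$, that $F=0$ and $E=U$, and that $U/U_{11}$ is a diagonal matrix of signs. Now (6) gives $Q'=U^{-1}QU$, so $Q'$ is equivalent to $Q$. This is a contradiction. ∎

### 4.3. Complete Graphs

On a complete graph, a wrong candidate is removed at a rate that does not depend on $n$.

**Lemma 6.** *Let $Q$ and $Q'$ be inequivalent generic matrices with complete graphs, and fix an invertible real matrix $T_0$. For a uniformly random word $w$ of length $3\ell+1$, the probability that (1) holds for some $w'$ is at most $(1-1/(2s^3))^\ell$.*

*Proof.* By (2), the first row of $T_k$ must have the form $\kappa_ke_1^\top$ for $k\le3\ell$, and for $k<3\ell$ we must have

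$$\alpha'_1[k]=\kappa_k\alpha_1[k],\qquad \kappa_{k+1}\,e_1^\top(I-Q'A'[k])=e_1^\top(I-QA[k])T_k. \tag{7}$$

Given $T_k$ and $A[k]$, the first equation determines $\alpha'_1[k]$. The first entry of the second equation then determines $\kappa_{k+1}$, and its other entries determine the rest of $A'[k]$. So there is at most one continuation $T_{k+1}$. We say that the process *dies* if there is none. It suffices to show that, from any state, it dies within three steps with probability at least $1/(2s^3)$.

Let $\Gamma=\operatorname{diag}(q_{11},\dots,q_{1n})$ and $H_k=\Gamma T_k\Gamma'^{-1}$. Let $a$ and $a'$ be the diagonals of $A[k]$ and $A'[k]$. If $\kappa_k=\kappa_{k+1}=1$, then (7) says that

$$a'^\top=a^\top H_k. \tag{8}$$

Call $T_k$ *aligned* if $\kappa_k=1$ and $H_k$ is a permutation matrix. There are three cases.

(i) Suppose that $\kappa_k\neq1$. Since $\mathcal A$ is finite and positive, $\kappa_k\mathcal A\not\subseteq\mathcal A$. The process dies in one step with probability at least $1/s$.

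(ii) Suppose that $\kappa_k=1$ but $T_k$ is not aligned. Since $H_k$ is invertible, it has a column $h$ with either a single nonzero entry different from 1, or at least two nonzero entries $h_i,h_j$. In the latter case, $|h_i\mathcal A+h_j\mathcal A|\geq2s-1>s$. In both cases, $a^\top h\notin\mathcal A$ with probability at least $1/s^2$. When this happens, (8) fails, so the process dies or enters case (i). It therefore dies within two steps with probability at least $1/s^3$.

(iii) Suppose that $T_k$ is aligned. Rename agents $2,\dots,n$ of $Q'$ so that $H_k=I$, and put $R=\Gamma Q\Gamma^{-1}$ and $R'=\Gamma'Q'\Gamma'^{-1}$. If $T_{k+1}$ is also aligned, then $A'[k]=A[k]$ by (8). With $\Pi=H_{k+1}$, equation (2) becomes

$$\Pi R'-R=(\Pi-I)A[k]^{-1}. \tag{9}$$

As $A[k]$ varies, at most one permutation matrix $\Pi$ can occur in (9). Otherwise, the difference of two rows of $R'$ would have entries in $\mathbb F$, which is impossible since $R'_{i1}=q_{1i}'^2/q'_{11}$ and $Q'$ is generic.

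If $\Pi=I$, then $R'=R$. The first columns give $q'_{11}=q_{11}$ and $q'_{1i}=\pm q_{1i}$, so $Q'$ is equivalent to $Q$, which is excluded. Hence $\Pi\neq I$, and (9) prescribes at least one entry of $A[k]$. With probability at least $1/2$, the process therefore dies or enters case (i) or (ii). ∎

### 4.4. Number of Measurements

We can now answer Problem 1 for agent-dependent step sizes.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $(Q,g)$ be generic, and suppose that*

$$K\geq C\,s\,n^3\big(n^2\log(ns)+\log(1/\delta)\big),$$

*or that $\mathcal G$ is complete and*

$$K\geq C\,s^3\big(n^2\log(ns)+\log(1/\delta)\big).$$

*Then, with probability at least $1-\delta$, the set $\mathcal M[K]$ is exactly the equivalence class of $(Q,g)$. On the same event, every explanation has, after renaming the agents, the true step sizes $\alpha_j[\tau]$ for all $\tau+d_j<K$.*

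*Proof.* Condition on the first $K_0=O(D\Lambda)$ letters, and suppose that $\mathcal E$ holds. This fixes $\mathcal C$, and the later letters are independent of it. Every explanation of the first $K$ measurements restricts to a member of $\mathcal C$. By Lemma 3, its matrix tracks the whole word.

By Lemma 5, a fixed inequivalent matrix tracks $\ell$ further blocks of length $5n$ with probability at most $e^{-\ell/(sn^2)}$. Take $\ell=\lceil sn^2\log(2|\mathcal C|/\delta)\rceil$. By the union bound, no inequivalent member of $\mathcal C$ survives, except with probability $\delta/2$. By Lemma 4, this uses $O(sn^3\Lambda)$ measurements.

If $\mathcal G$ is complete, then $D=1$, and every matrix in $\mathcal C$ has a complete graph by Lemma 3. Each member of $\mathcal C$ determines $T_{K_0}$. Apply Lemma 6 from time $K_0$ with $\ell=\lceil2s^3\log(2|\mathcal C|/\delta)\rceil$. This gives the same conclusion with $O(s^3\Lambda)$ measurements.

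Thus, with probability at least $1-\delta$, the event $\mathcal E$ holds and the matrix in every explanation is equivalent to $Q$. Apply a signed permutation to such an explanation so that $Q'=Q$. Lemmas 3 and 1(d) give $O_{w'}(Q)=O_w(Q)$. Then Lemma 1(b) gives $g'=g$, and Lemma 1(c) gives the step sizes. Conversely, every equivalent pair belongs to $\mathcal M[K]$. ∎

Since the sets $\mathcal M[K]$ decrease with $K$, letting $\delta\to0$ shows that reconstruction succeeds after finitely many measurements almost surely. For a complete graph and fixed $s$, the next result shows that Theorem 2 is optimal up to a factor $O(\log n)$.

**Theorem 3.** *If $K<2n+m$, then uncountably many positive definite matrices with graph $\mathcal G$ are consistent with the first $K$ measurements, even if the step sizes are known. For a complete graph, $n(n+3)/2$ measurements are therefore necessary.*

*Proof.* It suffices to take $K=p-1$, which is at least $n$. The map $(Q',g')\mapsto O_w(Q')g'$ from $\mathbb R^p$ to $\mathbb R^K$ has constant rank near the generic point $(Q,g)$. Its level set there contains a nonconstant curve. Since $O_w(Q')$ is injective for $Q'$ near $Q$, the matrix $Q'$ is not constant along this curve. ∎

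**Remark 2.** Theorem 3 of [1] states that, under the same step-size rule, uncountably many parameters remain consistent even when every message is read. Its proof counts each step size as a free real unknown, and this count does not apply to step sizes restricted to a finite set. Theorem 2 shows that the statement fails even when only one link is read.

**Remark 3.** The reconstruction is stable under small measurement errors. On the event established in the proof of Theorem 2, fix a bounded set of pairs $(Q',g')$ with at most $m$ edges. There is a $c>0$ such that, on this set and for every $w'$, the residual $\|O_{w'}(Q')g'-y\|$ is at least $c$ times the distance to the equivalence class of $(Q,g)$. This follows from compactness, because there are finitely many words and graphs, and the proof of Lemma 3 shows that the Jacobian has full column rank at every zero of the residual. The constant $c$ depends on the instance, and we do not estimate it.

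## 5. Conclusions

Against an eavesdropper on a single link, the ranking of the two step-size rules in [1] is reversed. A common step size leaves a continuum of Hessians consistent with the entire stream of messages. Independent secret step sizes from a finite set expose the Hessian on every connected network. For a dense Hessian, they do so within a logarithmic factor of the number of measurements needed when the step sizes are public. Agent-dependent randomization can thus disclose couplings that a public constant step size would have kept confidential.

These results concern the information in the messages. The direct estimator enumerates words and solves polynomial equations, and we do not give a polynomial-time algorithm. It also remains open whether the logarithmic factor can be removed, how far the bound for sparse graphs can be lowered, and whether one link suffices when the step sizes have a continuous distribution.

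## Appendix A. Proof of Lemma 1

Throughout, the free entries of $Q$ are treated as indeterminates.

(a) The expansion $P_A=1-\sum_i\alpha_iq_{ii}+\cdots$ gives everything except irreducibility. The polynomial $P_A$ has degree one in each diagonal entry, so a factorization splits the diagonal entries between the two factors. The coefficient of $\prod_iq_{ii}$ is a nonzero constant, so a factor that contains no diagonal entry is constant.

If both factors contain diagonal entries, connectivity gives an edge $\{i,j\}$ with $q_{ii}$ and $q_{jj}$ in different factors. Keep these two variables, set $q_{ij}=1$, and set all other free entries to zero. The result is $(1-\alpha_iq_{ii})(1-\alpha_jq_{jj})-\alpha_i\alpha_j$. This is not the product of a polynomial in $q_{ii}$ and a polynomial in $q_{jj}$, a contradiction.

(b) The entry $q_{11}$ enters the iteration only through the term $-q_{11}e_1y[k]$ in $g[k+1]$. Setting $q_{11}=0$ therefore changes each row of $O_w(Q)$ by a combination of earlier rows, which leaves the determinant unchanged.

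To show that the determinant is nonzero, number the vertices so that $d_1\le\dots\le d_n$. Then $d_i\le i-1$. Set the edge variables equal to $\eta$ on a tree of shortest paths to vertex 1, and to zero elsewhere. Divide column $i$ by $\eta^{d_i}$ and set $\eta=0$.

In the resulting matrix, column $i$ involves only the $q_{jj}$ on the tree path from $i$ to 1, and all of these have $j\le i$. Its entry in row $k$ is zero if $k<d_i$, and otherwise has degree exactly $k-d_i$ in $q_{ii}$. Expand the leading principal minor of order $i$ along its last column. Its coefficient of $q_{ii}^{\,i-1-d_i}$ is a nonzero multiple of the leading principal minor of order $i-1$. By induction, all these minors are nonzero.

(c) For $j\ne1$, the step size $\alpha_j[\tau]$ first affects $g[\tau+1]$, at vertex $j$ and its neighbours, and its effect then travels one edge per iteration. The step size $\alpha_1[\tau]$ first appears in row $\tau$. This proves the claim about dependence.

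Conversely, the part of degree $k$ of entry $(k,j)$ of $O_w(Q)$ is

$$(-1)^k\sum_{j=i_0,i_1,\dots,i_k=1}\ \prod_{\tau=0}^{k-1}q_{i_{\tau+1}i_\tau}\prod_{\tau=0}^{k}\alpha_{i_\tau}[\tau].$$

For $k\ge d_j$, consider the walk that stays at $j$ for $k-d_j$ steps and then follows a shortest path to 1. No other walk has the same monomial in $Q$. Up to sign, its coefficient is the product of $\alpha_j[0],\dots,\alpha_j[k-d_j]$ and of the $\alpha_l[k-d_l]$ for the other vertices $l$ of the path. Induction on $k$, and for fixed $k$ on $d_j$, determines $\alpha_j[k-d_j]$.

(d) Write $O_{\tilde w}(Q)=O_w(Q)T$. For $0\le k\le n$, the minor of $O_w(Q)$ on rows $k,\dots,k+n-1$ equals $\Delta_k\prod_{\tau<k}P_{A[\tau]}$, where $\Delta_k$ is the determinant in (b) for the letters at those times. The corresponding minors of the two matrices differ by the factor $\det T$, so

$$\Delta_0\tilde\Delta_k\prod_{\tau<k}P_{\tilde A[\tau]}=\tilde\Delta_0\Delta_k\prod_{\tau<k}P_{A[\tau]}.$$

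Compare the irreducible factors that involve $q_{11}$. By (a) and (b), we get $\prod_{\tau<k}P_{\tilde A[\tau]}=\prod_{\tau<k}P_{A[\tau]}$ for every $k\le n$. Hence the first $n$ letters of the two words agree. The first $n$ rows of the two matrices therefore agree, and they form an invertible matrix, so $T=I$.

(e) As a formal power series, $(A^{-1}-Q)^{-1}e_1=\sum_{k\geq0}(AQ)^kAe_1$. The part of degree $d_j$ of entry $j$ is a sum over the shortest paths from 1 to $j$, with positive coefficients. It is therefore nonzero. ∎
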